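\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}

\title{On admissibility of the natural estimator of the largest location parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study estimation of the largest of $k\ge2$ location parameters, whose ordering is unknown, under a convex loss of at most exponential growth. For two populations with monotone likelihood ratio, Garg, Patra and Misra proved that the natural estimator is inadmissible under a side condition. That condition fails whenever the density and the loss are symmetric. For regular densities with no jump at the upper end of their support, we remove the side condition and the likelihood ratio assumption, and we allow any number of populations of different shapes. The proof constructs a dominating estimator, and it applies to a wide class of equivariant estimators with a corner. The restriction on jumps cannot be dropped: for the reflected exponential density the natural estimator is admissible for every $k$. Among P\'olya frequency densities of order three, this is the only admissible case. For normal populations and squared error loss, we give a closed-form improvement on the sample maximum for every $k$.
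\end{abstract}

\section{Introduction}

The decision-theoretic study of the larger of two unordered location parameters goes back to Blumenthal and Cohen (1968a,b), who worked with squared error loss. For symmetric densities, under regularity conditions, they found the larger observation to be minimax. Its inadmissibility for normal densities and this loss should be regarded as known, since it is not smooth enough to be generalized Bayes (compare Sacks, 1963). That argument does not exhibit a better estimator. Song (2014) showed that a plug-in maximum with a suitable additive correction is locally asymptotically minimax. Elfessi and Pal (1992) treated the analogous problem for uniform scale parameters. Garg, Patra and Misra (2023) survey further work, including a 2003 inadmissibility result for $k$ scale families with monotone likelihood ratio (MLR) under squared error loss.

The closest result is Theorem 2.1 of Garg, Patra and Misra (2023). Suppose that $X_1,X_2$ are independent with MLR densities $f(x-\theta_j)$, and that the loss is a convex function $W$ of the error. Let $c(0,u)$ minimize $\int W(z-c)f(z)f(z-u)\,dz$ over $c$. Their theorem improves $X_{(2)}-\phi(U)$, where $U=|X_1-X_2|$, by truncating $\phi(U)$ at $c(0,U)$. Let $X_j-c_0$ be the best location equivariant estimator (BLEE) of $\theta_j$. It follows that the natural estimator $X_{(2)}-c_0$ is inadmissible if
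\begin{equation}\label{side}
P_\theta\{c(0,U)<c_0\}>0\quad\text{for some }\theta .
\end{equation}
If $f$ and $W$ are even, then $c_0=0$ and $c(0,u)=u/2$, so \eqref{side} fails. Thus the theorem gives no improvement in the normal, logistic or Laplace model under squared or absolute error. Our purpose is to decide admissibility without \eqref{side}.

Let $X_j=\theta_j+Z_j$, $j=1,\dots,k$, where $k\ge2$, $\theta\in\R^k$, and the $Z_j$ are independent with known densities $f_j$. For $x\in\R^k$, write $x_{(1)}$ and $x_{(k)}$ for the smallest and largest coordinates, $U(x)=x_{(k)}-x_{(1)}$ and $\|x\|=\max_j|x_j|$. Put $U=U(X)$ and $\one=(1,\dots,1)$. The risk of an estimator $\delta$ is
\[
R(\theta,\delta)=E_\theta W(\delta(X)-\theta_{(k)}).
\]
Admissibility always refers to the class of all estimators. The letter $C$ denotes a finite constant that may change from line to line. Let $w$ be the right derivative of $W$, and let $V=1+|w|$. We assume throughout:
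\begin{itemize}
\item[(C1)] $W$ is convex, $W(0)=0$, and $W(t)>0$ for $t\ne0$;
\item[(C2)] $V(t+s)\le CV(t)$ for all $t$ and all $|s|\le1$;
\item[(C3)] $EW(Z_j)<\infty$ for every $j$.
\end{itemize}
Squared error, absolute error, linex, quantile and Huber losses satisfy (C1) and (C2). By convexity, $W(t)\ge|w(t-\operatorname{sgn}t)|$ for $|t|>1$. Together with (C2), this gives
\begin{equation}\label{growth}
V(t+s)+W(t+s)\le C\{1+W(t)\}\quad\text{for $s$ in any fixed bounded set.}
\end{equation}

Two conditions on a density $f$ will be used.
\begin{itemize}
\item[(A)] $f$ is bounded, is positive and locally absolutely continuous on an open interval $(\alpha,\beta)$, and vanishes elsewhere. It is monotone near each end of the interval. At an infinite end, $f'/f$ has an essential limit in $[-\infty,\infty]$.
\item[(B)] $f(\beta-)=0$.
\end{itemize}
The MLR property is equivalent to log-concavity (Schoenberg, 1951), and so it implies (A). Student densities also satisfy (A). Under (A), condition (B) is automatic if $\beta=\infty$. A jump at $\alpha$ is allowed.

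Under (A), the convex function $c\mapsto\int W(z-c)f(z)\,dz$ tends to infinity with $|c|$. Its derivative is negative for $c\le\alpha$, strictly increasing on $(\alpha,\beta)$, and positive for $c\ge\beta$. Hence it has a unique minimizer $c_0$, and $c_0\in(\alpha,\beta)$. The natural estimator of $\theta_{(k)}$ is the maximum of the $k$ BLEEs. For a common density it is $\delta_{c_0}=X_{(k)}-c_0$.

In Section 2 we prove that (A) and (B) suffice for the natural estimator to be inadmissible. This follows from a theorem on equivariant estimators with a corner. The idea of improving a nonsmooth estimator by a small oscillating perturbation is due to Shao and Strawderman (1994, 1996), who used it for normal means under quadratic loss. The main work here is to control such a perturbation uniformly in $\theta$ for general densities and losses. In Section 3 we show that the natural estimator can be admissible when (B) fails, and we obtain a necessary and sufficient condition for P\'olya frequency densities of order three. Section 4 treats the normal and exponential models, and Section 5 records what remains open.

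\section{Inadmissibility of the natural estimator}

In this section each $f_j$ satisfies (A) and (B), with interval $(\alpha_j,\beta_j)$. Let $\delta$ have finite risk and be equivariant, that is, $\delta(x+z\one)=\delta(x)+z$. Suppose that, for some $c\in\prod_j(\alpha_j,\beta_j)$,
\begin{equation}\label{corner}
\delta(c+x)=D(x)+o(\|x\|)\quad\text{as }x\to0,
\end{equation}
where $D$ is continuous and positively homogeneous of degree one. Then $D$ is equivariant as well. A corner of $\delta$ at a point $x^0$ corresponds to $c=x^0-\delta(x^0)\one$.

In the lemmas and proofs we replace $X_j$ by $X_j-c_j$, so that $c=0$. By equivariance we may also take $\theta_{(k)}=0$. \emph{All constants and all $o(\cdot)$ terms are uniform over such $\theta$.} Put
\[
g_j(z)=f_j(z-\theta_j),\qquad p(z)=\prod_jg_j(z).
\]
Fix $a\in(0,1)$ with $[-2a,2a]\subset(\alpha_j,\beta_j)$ for all $j$. Each $f_j$ is bounded, is nonincreasing beyond some point of $(\alpha_j,\beta_j)$, and is bounded away from zero between $-2a$ and that point. Since $\theta_j\le0$, there is therefore a constant $M$ such that
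\begin{equation}\label{mono}
g_j(z')\le Mg_j(z)\quad\text{whenever }z'\ge z\ge-2a .
\end{equation}

The first lemma bounds the effect of raising $\delta$ slightly when the range is small.

\begin{lemma}\label{outer}
There are $r\in(0,a)$ and $\eta,C_1>0$ such that, with
$\Omega=E_\theta[V(X_{(1)})I\{U\le r\}]$,
\[
E_\theta[w(\delta(X)+r)I\{U\le r\}]\le C_1p(r)-\eta\,\Omega .
\]
\end{lemma}

\begin{proof}
On $\{U\le r\}$, the variable $X_{(1)}$ has the subdensity
\[
q(z)=\sum_ig_i(z)\prod_{j\ne i}\int_0^rg_j(z+u)\,du .
\]
Put $N=\int_{-\infty}^{-a}Vq$ and $T=\int_r^\infty Vq$. By \eqref{mono}, $q(z')\le M^kq(z)$ for $z'\ge z\ge-2a$. Averaging over $z\in[-2a,-a]$ gives
\begin{equation}\label{qbound}
q(z')\le M^kN/a\quad(z'\ge-a),\qquad\text{and hence}\qquad \Omega=\int Vq\le CN+T .
\end{equation}

By equivariance and \eqref{corner}, there is $L>0$ such that, for all small $r$, we have $\delta(X)+r\le X_{(1)}+Lr$ on $\{U\le r\}$. The expectation in the lemma is thus at most $\int w(z+Lr)q(z)\,dz$.

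Let $(L+1)r\le a/2$. For $z\le-a$ we have $w(z+Lr)\le w(-a/2)<0$. By (C2), it follows that $w(z+Lr)\le-2\eta_1V(z)$ there, with $\eta_1>0$ independent of $r$. Moreover, $w(z+Lr)$ is negative on $(-a,-Lr)$, at most $w(a)$ on $[-Lr,r]$, and at most $CV(z)$ on $(r,\infty)$. Hence
\[
\int w(z+Lr)q(z)\,dz\le-2\eta_1N+w(a)(L+1)rM^kN/a+CT .
\]
Fix $r$ so small that the right side is at most $-\eta_1N+CT$. By \eqref{qbound}, this is at most $-\eta\Omega+CT$ for some $\eta>0$.

Finally, choose $i$ with $\theta_i=0$. For $z\ge r$, \eqref{mono} gives
$q(z)\le Cp(z)\le Cp(r)f_i(z)/f_i(r)$.
Since $\int Vf_i<\infty$ by \eqref{growth}, we obtain $T\le Cp(r)$.
\end{proof}

From now on $r$ and $\Omega$ are as in Lemma \ref{outer}, and $\rho=r/8$. For a density $f$ satisfying (A) and (B), let $\tilde f$ equal $f$ on $(\alpha,\infty)$ and equal $f(\alpha+)$ on $(-\infty,\alpha]$. Then $\tilde f$ is locally absolutely continuous on $\R$. Write
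\[
F(t)=\int_{t-4\rho}^{t+4\rho}f,\qquad [g]_t=\sup_{[t,t+\rho]}|g|+\int_t^{t+\rho}|g'| .
\]

\begin{lemma}\label{regular}
There is a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all real $t\ge\alpha$ and all $|s|\le\rho$,
\[
[\tilde f(\cdot+s)]_t\le CF(t),\qquad [\tilde f(\cdot+s)-\tilde f]_t\le\omega(|s|)F(t).
\]
\end{lemma}

\begin{proof}
Both left sides vanish if $t>\beta+\rho$. On a compact subset of $[\alpha,\beta+\rho]\cap\R$, the function $F$ is bounded away from zero. There the assertions follow from local uniform continuity of $\tilde f$ and continuity of translation in $L^1$. It remains to consider infinite ends. We treat $t\to\infty$; the other end is its mirror image.

For large $t$, the density is nonincreasing on $[t-4\rho,\infty)$. Thus
\[
[f(\cdot+s)]_t\le2f(t-\rho),\qquad F(t)\ge\rho f(t-2\rho),
\]
which proves the first bound. If $f'/f\to-\infty$, then $f(t-\rho)/f(t-2\rho)\to0$. If $f'/f\to-\lambda$ with $\lambda$ finite, then for each $\zeta\in(0,1)$ we eventually have $|f'+\lambda f|\le\zeta f$ a.e., and hence
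\[
[f(\cdot+s)-f]_t\le\{(1+\rho\lambda)(\lambda+1)|s|+2\rho\zeta\}f(t-\rho).
\]
In either case $[f(\cdot+s)-f]_t/F(t)$ is arbitrarily small for all sufficiently large $t$ and sufficiently small $|s|$. Combined with the compact case, this proves the second bound.
\end{proof}

Next we expand the function
\[
K(y)=\int w(z)\prod_jg_j(z+y_j)\,dz,\qquad y\in\R^k .
\]
Put $b(y)=\max_j(\alpha_j+\theta_j-y_j)$ and $b=b(0)$, so that $b<-2a$. Let
\[
p_0=p(b+),\qquad\Lambda=\int_{(b,\infty)}p\,dw .
\]
If $b=-\infty$, we set $p_0=0$ and omit every term multiplied by $p_0$.

\begin{lemma}\label{expand}
There are numbers $A_j=A_j(\theta)$ such that, as $y\to0$,
\[
K(y)=K(0)+\sum_jA_jy_j-p_0\{W(b(y))-W(b)\}+o(\|y\|)\,\Omega .
\]
Moreover, $\sum_j|A_j|+p_0V(b)\le C\Omega$ and $\sum_jA_j=-\Lambda-p_0w(b)$.
\end{lemma}

\begin{proof}
Cover $(b,\infty)$ by the intervals $J_n=[t_n,t_n+\rho]$. Here $t_n=b+n\rho$, $n\ge0$, if $b$ is finite, and $t_n=n\rho$, $n\in\mathbb Z$, otherwise. Since $t_n-\theta_j\ge\alpha_j$, Lemma \ref{regular} applies to $f_j$ at $t_n-\theta_j$. Put
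\[
G_n=\prod_jF_j(t_n-\theta_j)=P_\theta\{X\in[t_n-4\rho,t_n+4\rho]^k\}.
\]
These cubes lie in $\{U\le r\}$, and no point belongs to more than nine of them. By (C2),
\begin{equation}\label{cells}
\sum_nV(t_n)G_n\le C\Omega .
\end{equation}

Let $\tilde g_j=\tilde f_j(\cdot-\theta_j)$ and $\tilde p(z,y)=\prod_j\tilde g_j(z+y_j)$. Then $K(y)=\int_{b(y)}^\infty w(z)\tilde p(z,y)\,dz$, and
\[
\tilde p(z,y)-\tilde p(z,0)=\sum_jy_j\int_0^1\tilde g_j'(z+sy_j)\prod_{i\ne j}\tilde g_i(z+sy_i)\,ds .
\]
Remove the shifts on the right one factor at a time. Using Lemma \ref{regular}, bound the differentiated factor in $L^1(J_n)$ and the other factors in the supremum norm. For $\|y\|\le\rho/2$ this gives
\[
\int_{J_n}\Big|\tilde p(z,y)-p(z)-\sum_jy_jg_j'(z)\prod_{i\ne j}g_i(z)\Big|\,dz\le C\|y\|\,\omega(\|y\|)\,G_n .
\]
Define $A_j=\int_b^\infty wg_j'\prod_{i\ne j}g_i$. Since $|w|\le CV(t_n)$ on $J_n$, summing over $n$ and using \eqref{cells} yields $|A_j|\le C\Omega$ and
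\[
\int_b^\infty w(z)\tilde p(z,y)\,dz=K(0)+\sum_jA_jy_j+o(\|y\|)\,\Omega .
\]

Suppose that $b$ is finite. Then $|b(y)-b|\le\|y\|$. Lemma \ref{regular} gives $p_0\le CG_0$, and also $|\tilde p(z,y)-p_0|\le C\omega(2\|y\|)G_0$ for $|z-b|\le\|y\|$. Thus $p_0V(b)\le C\Omega$ and
\[
\int_b^{b(y)}w(z)\tilde p(z,y)\,dz=p_0\{W(b(y))-W(b)\}+o(\|y\|)\,\Omega .
\]
Subtraction proves the expansion.

Lastly, integration by parts gives $\sum_jA_j=\int_b^\infty wp'=-p_0w(b)-\Lambda$. There is no boundary term at infinity, because $|w(t_n)|p(t_n)\le CV(t_n)G_n\to0$ as $|n|\to\infty$.
\end{proof}

We can now define the perturbation. Let $\mathcal Y=\{x:\sum_jx_j=0\}$. Normalize Lebesgue measure on $\mathcal Y$ so that $(x,z)\mapsto x+z\one$ preserves measure. The set $\B=\{x\in\mathcal Y:U(x)\le1\}$ is a compact convex body in $\mathcal Y$, and $\B=-\B$. Consider two cases.
\begin{itemize}
\item[(a)] \emph{Every $f_j$ is continuous on $\R$, and $D$ is not linear.} Let $\ell$ be the orthogonal projection of $D$ on the affine functions in $L^2(\B)$. Put $H=(\ell-D)I_{\B}$ on $\mathcal Y$, and extend it by $H(x+z\one)=H(x)$.
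\item[(b)] \emph{$D(x)=x_{(k)}$, with jumps at the $\alpha_j$ allowed.} Put
\[
H(x)=2^{k-1}I\{U(x)\le1/2\}-I\{U(x)\le1\}.
\]
\end{itemize}
In both cases $H$ is bounded, and
\begin{equation}\label{moments}
\int_\B H=0,\qquad\int_\B x_jH(x)\,dx=0\ \ \text{for all }j,\qquad\gamma:=-\int_\B HD>0 .
\end{equation}
Indeed, in case (a) we have $\gamma=\int_\B(D-\ell)^2$. This is positive, since an equivariant homogeneous function that is affine on $\B$ is linear. In case (b), \eqref{moments} follows from the identity
\begin{equation}\label{dilate}
\int_\B HG=\int_\B\{G(x/2)-G(x)\}\,dx .
\end{equation}

\begin{theorem}\label{main}
Let (C1)--(C3) hold, and let $f_1,\dots,f_k$ satisfy (A) and (B). Let $\delta$ be an equivariant estimator with finite risk that satisfies \eqref{corner}, and suppose that (a) or (b) holds. Then there are $r,\kappa,\eta_0>0$ such that, for all sufficiently small $\eps>0$, the estimator
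\[
\delta_\eps(X)=\delta(X)+\eps^2H\Big(\frac{X-c}{\eps}\Big)+\kappa\,\eps^{k+2}I\{U(X-c)\le r\}
\]
satisfies
\[
R(\theta,\delta_\eps)\le R(\theta,\delta)-\eta_0\,\eps^{k+2}P_\theta\{U(X-c)\le r\}\quad\text{for every }\theta\in\R^k .
\]
In particular, $\delta$ is inadmissible.
\end{theorem}

\begin{proof}
Take $c=0$ and $\theta_{(k)}=0$, and put $\delta^*(X)=\delta(X)+\eps^2H(X/\eps)$. All risks below are finite by \eqref{growth}. Write $X=\eps x+z\one$ with $x\in\mathcal Y$, and express the change in loss as an integral of $w$. This gives
\[
R(\theta,\delta^*)-R(\theta,\delta)=\eps^{k-1}\int_\B\int_0^{\eps^2H(x)}K\big(\eps x-\{\delta(\eps x)+s\}\one\big)\,ds\,dx .
\]
The argument of $K$ equals $\eps\{x-D(x)\one\}+o(\eps)$, uniformly over the region of integration. The explicit part of the expansion in Lemma \ref{expand} is Lipschitz near zero with constant $C\Omega$. Thus, with $v(x)=b(\eps x)+\eps D(x)$, the integrand equals
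\[
K(0)+\eps\sum_jA_jx_j+\eps D(x)\{\Lambda+p_0w(b)\}-p_0\{W(v(x))-W(b)\}+o(\eps)\,\Omega .
\]
By \eqref{moments},
\begin{equation}\label{diff}
\frac{R(\theta,\delta^*)-R(\theta,\delta)}{\eps^{k+2}}
=-\gamma\{\Lambda+p_0w(b)\}-\frac{p_0}{\eps}\int_\B H(x)W(v(x))\,dx+o(1)\,\Omega .
\end{equation}
We claim that, for small $\eps$, the right side is at most
\begin{equation}\label{gain}
-\gamma\int_{(-r,r]}p\,dw+o(1)\,\Omega .
\end{equation}
This is immediate if $p_0=0$, which always holds in case (a).

Suppose then that we are in case (b) with $p_0>0$. Here
\[
v(x)=\max_j\{\alpha_j+\theta_j+\eps(x_{(k)}-x_j)\},
\]
so for $x\in\B$ and $\eps<a$ we have $b\le v(x/2)\le v(x)\le b+\eps<-r$. Convexity of $b(\cdot)$ gives $b(\eps x/2)\le\frac34b(\eps x)+\frac14b(-\eps x)$. Since $\B=-\B$, it follows that
\[
\int_\B\{v(x)-v(x/2)\}\,dx=\eps\gamma+\int_\B\{b(\eps x)-b(\eps x/2)\}\,dx\ge\eps\gamma .
\]
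As $w(b+\eps)<0$, identity \eqref{dilate} and convexity of $W$ yield
\[
-\int_\B H(x)W(v(x))\,dx\le w(b+\eps)\int_\B\{v(x)-v(x/2)\}\,dx\le\eps\gamma\,w(b+\eps).
\]
The right side of \eqref{diff} is therefore at most
\[
-\gamma\int_{(b+\eps,\infty)}p\,dw-\gamma\int_{(b,b+\eps]}(p-p_0)\,dw+o(1)\,\Omega .
\]
By Lemma \ref{regular} and \eqref{cells}, the second integral is bounded in absolute value by $C\omega(\eps)V(b)G_0=o(1)\Omega$. This proves the claim.

By \eqref{mono}, the expression \eqref{gain} is at most $-\gamma_1p(r)+o(1)\Omega$, where
\[
\gamma_1=\gamma M^{-k}\{w(r)-w(-r)\}>0 .
\]
Choose $\kappa=\gamma_1/C_1$. For small $\eps$ we have $\delta_\eps\le\delta+r$, so convexity and Lemma \ref{outer} give
\[
R(\theta,\delta_\eps)-R(\theta,\delta^*)\le\kappa\eps^{k+2}\{C_1p(r)-\eta\Omega\}.
\]
When the two risk differences are added, the terms in $p(r)$ cancel:
\[
R(\theta,\delta_\eps)-R(\theta,\delta)\le\eps^{k+2}\{o(1)-\kappa\eta\}\,\Omega .
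\]
The $o(1)$ term is uniform in $\theta$, and $\Omega\ge P_\theta\{U\le r\}$. The stated bound follows with $\eta_0=\kappa\eta/2$. The probability in it is positive at $\theta=0$, so $\delta$ is inadmissible.
\end{proof}

\begin{corollary}\label{natural}
Under (A), (B) and (C1)--(C3), the estimator $\max_j(X_j-c_j)$ is inadmissible for every $k\ge2$ and all $c_j\in(\alpha_j,\beta_j)$. In particular, the natural estimator is inadmissible. For a common density, it is dominated for small $\eps$ by
\[
X_{(k)}-c_0+\eps^2\big(2^{k-1}I\{U\le\eps/2\}-I\{U\le\eps\}\big)+\kappa\eps^{k+2}I\{U\le r\}.
\]
\end{corollary}

\begin{proof}
The error lies between $\min_j(Z_j-c_j)$ and $\max_j(Z_j-c_j)$. Hence the loss is at most $\sum_jW(Z_j-c_j)$, and the risk is bounded. Case (b) of Theorem \ref{main} applies.
\end{proof}

\begin{corollary}\label{slope}
Let $k=2$, and let the common density be continuous on $\R$ and satisfy (A). Suppose that $X_{(2)}-\phi(U)$ has finite risk, that $\phi(0)\in(\alpha,\beta)$, and that $\phi$ has a finite right derivative $\phi'(0)\ne1/2$. Then this estimator is inadmissible.
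\end{corollary}

\begin{proof}
Apply case (a) with $c=\phi(0)\one$ and $D(x)=\frac12(x_1+x_2)+\{\frac12-\phi'(0)\}|x_1-x_2|$.
\end{proof}

\section{Admissibility of the natural estimator}

In this section the populations have a common density $f$ satisfying (A). In addition to (C1)--(C3), we assume:
\begin{itemize}
\item[(C4)] $E[Z_1^2W(Z_1)]<\infty$.
\end{itemize}
The next lemma is an application of the method of Blyth (1951). Its growth condition is the familiar two-dimensional one (James and Stein, 1961), and the logarithmic cutoff is of the kind used by Brown and Hwang (1982).

\begin{lemma}\label{blyth}
Let $\Pi$ be a measure on $\R^k$ with $\Pi\{\|\theta\|\le n\}\le Cn^2$ for $n\ge1$. Suppose that, for almost every $x$, the marginal density $m(x)=\int\prod_jf(x_j-\theta_j)\,\Pi(d\theta)$ is positive and finite, and the posterior density of $x_{(k)}-\theta_{(k)}$ is $f$. Then $\delta_{c_0}$ is admissible.
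\end{lemma}

\begin{proof}
Put $\psi(s)=EW(Z_1-c_0+s)-EW(Z_1-c_0)$, which is positive for $s\ne0$. Choose $s_0>0$ such that $f$ is bounded below by some $f_*>0$ on $[c_0-2s_0,c_0+2s_0]$. Since $\psi'(0)=0$, for $0<s\le s_0$ we have
\[
\psi'(s)=\int P\{t-s\le Z_1-c_0<t\}\,dw(t)\ge sf_*\{w(s_0)-w(-s_0)\}.
\]
Negative $s$ is treated in the same way. So $\psi(s)\ge\nu s^2$ on $[-s_0,s_0]$ for some $\nu>0$.

Let $T=\delta_{c_0}(X)-\theta_{(k)}$. For $n\ge2$ define $\chi_n(\theta)=\{1-\log(1+\|\theta\|)/\log n\}_+$ and
\begin{align*}
\Delta_n(x,s)&=E[\chi_n(\theta)^2\{W(T+s)-W(T)\}\mid X=x],\\
e_n(x)^2&=E[\{\chi_n(\theta)-\chi_n(x)\}^2\{1+W(T)\}\mid X=x].
\end{align*}
We first show that
\begin{equation}\label{lower}
\Delta_n(x,s)\ge-Ce_n(x)^2\quad\text{for all }s\in\R .
\end{equation}
Write $\chi=\chi_n(x)$ and $e=e_n(x)$. Dropping $W(T+s)$ gives $\Delta_n\ge-C(\chi^2+e^2)$. For any fixed $\zeta\in(0,1)$, this proves \eqref{lower} when $e\ge\zeta\chi$. If $e<\zeta\chi$, the Cauchy--Schwarz inequality gives
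\[
E[\,|\chi_n(\theta)^2-\chi^2|\{1+W(T)\}\mid X=x]\le C\chi e .
\]
By \eqref{growth}, for $|s|\le s_0$,
\[
\Delta_n(x,s)\ge\nu\chi^2s^2-C_2\chi e|s|\ge-C_2^2e^2/(4\nu),
\]
where $C_2$ does not depend on $\zeta$. Take $\zeta\le\nu s_0/C_2$. Then $\Delta_n(x,\pm s_0)\ge0=\Delta_n(x,0)$, and convexity in $s$ gives $\Delta_n(x,s)\ge0$ for $|s|\ge s_0$. This proves \eqref{lower}.

Next we show that $\int e_n^2m\to0$. Let
\[
Q_n(z)=\int\{\chi_n(\theta)-\chi_n(\theta+z)\}^2\,\Pi(d\theta).
\]
The region $\|\theta\|\le2\|z\|$ contributes at most $C(1+\|z\|)^2$, and its contribution tends to zero for fixed $z$. In the remaining region the integrand vanishes for $\|\theta\|>2n$, and is otherwise at most $4\|z\|^2/\{(1+\|\theta\|)\log n\}^2$. By the growth condition on $\Pi$, this region contributes at most $C\|z\|^2/\log n$. Therefore, by (C4) and dominated convergence,
\[
\int e_n^2m\le E\Big[Q_n(Z)\Big\{1+\sum_jW(Z_j-c_0)\Big\}\Big]\longrightarrow0 .
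\]

Suppose now that $\delta_{c_0}+g$ has risk nowhere larger than that of $\delta_{c_0}$. The latter risk is bounded, and $\chi_n^2\Pi$ is a finite measure. Hence $\int\Delta_n(x,g(x))m(x)\,dx\le0$. Also $\Delta_n(x,s)\to\psi(s)$. Fatou's lemma, applied to the nonnegative functions $\Delta_n(x,g(x))+Ce_n(x)^2$, gives $\int\psi(g)m\le0$. So $g=0$ almost everywhere. Randomized competitors reduce to nonrandomized ones by Jensen's inequality.
\end{proof}

For the reflected exponential density there is a suitable prior supported on finitely many half-planes, whatever the value of $k$.

\begin{theorem}\label{adm}
Under (C1)--(C4), the natural estimator $\delta_{c_0}$ is admissible in each of the following cases:
\begin{itemize}
\item[(i)] $k\ge2$ and $f(z)=\sigma^{-1}e^{(z-\beta)/\sigma}I\{z<\beta\}$, for some $\sigma>0$ and $\beta\in\R$;
\item[(ii)] $k=2$ and $f$ is uniform on an interval.
\end{itemize}
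\end{theorem}

\begin{proof}
(i) After a change of location and scale, $f(z)=e^zI\{z<0\}$. Let $\Pi_0$ be the measure $dv$ on the line $\theta=v\one$. For $1\le i\le k$, let $\Pi_i$ be the measure $dv\,dt$ on the half-plane
\[
\theta_i=v,\qquad\theta_j=t\ \ (j\ne i),\qquad t<v .
\]
The prior $\Pi=\frac{k}{k-1}\Pi_0+\sum_{i=1}^k\Pi_i$ satisfies the growth condition.

By symmetry, take $x_1>x_2>\dots>x_k$. The likelihood is proportional to $e^{-\sum_j\theta_j}$ on the set where $\theta_j>x_j$ for all $j$. So the posterior density of $v=\theta_{(k)}$ vanishes for $v<x_1$. For $v>x_1$ it is proportional to
\begin{align*}
&\frac{k}{k-1}e^{-kv}+e^{-v}\int_{x_2}^ve^{-(k-1)t}dt+(k-1)e^{-v}\int_{x_1}^ve^{-(k-1)t}dt\\
&\qquad=e^{-v}\Big\{\frac{e^{-(k-1)x_2}}{k-1}+e^{-(k-1)x_1}\Big\}.
\end{align*}
Thus $0<m(x)<\infty$, and $x_1-v$ has posterior density $f$. Lemma \ref{blyth} applies.

(ii) Take $f=I_{(0,1)}$. Let $\Pi$ be the sum, over $n\in\mathbb Z$, of the measures $dt$ on the lines $\theta=(t,t+n)$. This prior is symmetric and satisfies the growth condition. Let $x_1>x_2$. For almost every $t\in(x_1-1,x_1)$, exactly one $n$ has $t+n\in(x_2-1,x_2)$. Since $t+n<x_2<x_1<t+1$, this $n$ is nonpositive, and so $\theta_{(2)}=t$. Hence $m(x)=1$, and the posterior distribution of $x_1-\theta_{(2)}$ is uniform on $(0,1)$. Lemma \ref{blyth} applies again.
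\end{proof}

A density is a P\'olya frequency density of order $n$, or PF$_n$, if $\det[f(x_i-y_j)]_{i,j\le l}\ge0$ for all $l\le n$ and all increasing sequences $(x_i)$, $(y_j)$. The MLR property is PF$_2$. The class PF$_3$ contains the normal, logistic, Laplace, Gumbel and Erlang densities, together with their reflections. For this class the preceding results give a complete answer.

\begin{theorem}\label{iff}
Let $f$ be PF$_3$, let $k\ge2$, and let (C1)--(C4) hold. Then $\delta_{c_0}$ is admissible if and only if $f$ is a reflected exponential density, as in Theorem \ref{adm}(i).
\end{theorem}

\begin{proof}
The density is log-concave and so satisfies (A). In view of Corollary \ref{natural} and Theorem \ref{adm}, it suffices to show that $f$ is reflected exponential if (B) fails. Rigidity of this kind is classical for P\'olya frequency functions (Schoenberg, 1951); we give the short argument for order three.

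Take $\beta=0$ and $f(0-)>0$. Let $s,t>0$ with $-s-t>\alpha$. Use the points $(x_i)=(-t,-\eps,\eps)$ and $(y_j)=(0,s,s+t)$, and let $\eps\downarrow0$. The determinant tends to
\[
-f(0-)\{f(-s-t)^2-f(-s)f(-s-2t)\}.
\]
This limit is nonnegative, and so is the expression in braces, by log-concavity. Thus
\[
f(-s-t)^2=f(-s)f(-s-2t).
\]
If $\alpha$ were finite, a choice with $-s-2t<\alpha<-s-t$ would contradict this identity. Hence $\alpha=-\infty$, and the continuous function $\log f$ is affine on $(-\infty,0)$.
\end{proof}

By Theorem \ref{adm}(ii), PF$_3$ cannot be replaced by PF$_2$ in Theorem \ref{iff}.

\section{Applications}

For normal populations and squared error loss, a smooth version of the three-term perturbation allows all constants to be specified. We take the known common variance to be one. Let $\mu$ be the expected maximum of $k$ independent standard normal variables, and put
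\[
S=\sum_j(X_j-\bar X)^2,\qquad h_u=u^{-(k-1)}\exp\{-(u^{-2}-1)S/2\},\quad 0<u<1 .
\]

\begin{proposition}\label{normal}
Let $X_j\sim N(\theta_j,1)$, $k\ge2$ and $W(z)=z^2$. If $0<t\le(10k\mu)^{-1/2}$ and $0<\tau\le\mu(t/4)^k/5$, then
\[
X_{(k)}+\tau\big(2h_{t/4}-h_t+\tfrac18h_{2t}\big)
\]
has strictly smaller risk than $X_{(k)}$ at every $\theta$.
\end{proposition}

\begin{proof}
Assume that $\sum_j\theta_j=0$. Put $m=\theta_{(k)}\ge0$ and $v=\frac12\sum_j\theta_j^2$. Then $2v\le\sum_j(m-\theta_j)^2\le k^2m^2$. The vector $Y=X-\bar X\one$ is independent of $\bar X$ and has law $N(\theta,I)$ on $\mathcal Y$. Multiplying its density by $h_u$ gives $e^{(u^2-1)v}$ times the $N(u^2\theta,u^2I)$ density on $\mathcal Y$.

Under the latter law, the expected maximum lies between $u\mu$ and $u\mu+u^2m$. For the lower bound, select the coordinate with the largest noise; its index is uniformly distributed, and $\sum_j\theta_j=0$. Hence $Eh_u=e^{(u^2-1)v}$ and
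\[
u\mu-m\le e^{(1-u^2)v}E[h_u(Y_{(k)}-m)]\le u\mu-(1-u^2)m .
\]
Write $h=2h_{t/4}-h_t+\frac18h_{2t}$ and $\xi=e^{t^2v}$. Since $\mu\ge\pi^{-1/2}$, we have $t^2<3/32$. Using $1\le\xi^{1/16}\le\xi$, we get
\[
e^vE[h(Y_{(k)}-m)]\le t\mu\Big(\frac{\xi^4}4-\frac\xi2\Big)-m\Big\{2-\frac{t^2}8-\xi+\Big(\frac18-\frac{t^2}2\Big)\xi^4\Big\}.
\]
The maximum of $\xi-\xi^4/64$ is $\frac34\cdot16^{1/3}<1.9$, so the expression in braces is at least $\xi^4/16$. Also $1-\xi^{-3}\le(3t^2v)^{1/2}\le\frac54tkm$. Therefore
\[
e^vE[h(Y_{(k)}-m)]\le\xi^4\Big\{-\frac{t\mu}4+\frac58t^2k\mu m-\frac m{16}\Big\}\le-\frac{t\mu}4\,\xi^4 .
\]
Moreover, $|h|\le3(4/t)^{k-1}$ and $E|h|\le\frac{25}8e^{-v}\xi^4$. Since $E\bar X=0$, the risk difference is
\[
2\tau E[h(Y_{(k)}-m)]+\tau^2Eh^2\le\tau e^{-v}\xi^4\Big\{-\frac{t\mu}2+\frac{75}8\tau(4/t)^{k-1}\Big\}\le-\frac{\tau t\mu}{32}e^{-v}\xi^4<0 .\qedhere
\]
\end{proof}

\begin{example}[Normal populations]
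Take $k=2$, $t=1/4$ and $\tau=1/2500$ in Proposition \ref{normal}. Then $X_{(2)}$ is dominated by
\[
X_{(2)}+10^{-4}\big(128e^{-255U^2/4}-16e^{-15U^2/4}+e^{-3U^2/4}\big).
\]
Corollary \ref{natural} covers absolute error and linex loss as well, for any $k$ and any known variances, equal or not.

Theorem \ref{main} also applies to improved estimators of Garg, Patra and Misra (2023). For variance $\sigma^2$ and linex parameter $a>0$, their Stein-type estimator is
\[
\max\{X_{(2)}-a\sigma^2/2,\ \bar X-a\sigma^2/4\}.
\]
It satisfies \eqref{corner} with $c=(0,a\sigma^2/2)$ and $D(x)=\max\{x_2,\bar x\}$, so it is inadmissible. Their Brewster--Zidek type estimator for squared error has a bounded $\phi$ with $\phi(u)=u/4+o(u)$ as $u\to0$. It is inadmissible by Corollary \ref{slope}.
\end{example}

\begin{example}[Exponential populations]
Let $f(z)=\sigma^{-1}e^{-z/\sigma}I\{z>0\}$. Condition (B) holds, so $X_{(k)}-c_0$ is inadmissible for every $k\ge2$. For $k=2$, the Stein-type estimators of Garg, Patra and Misra (2023) under squared error, linex and absolute error loss all have the form
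\[
\max\{X_{(2)}-c_0,\ X_{(1)}-c_1\},\qquad0<c_1<c_0 .
\]
Each satisfies \eqref{corner} with $c=(c_1,c_0)$ and $D(x)=x_{(2)}$. So each is itself inadmissible.

For the smallest location parameter the conclusion is reversed. Applying Theorem \ref{adm}(i) to $-X$ shows that $X_{(1)}-c_0$ is admissible for $\theta_{(1)}$, for every $k\ge2$ and every loss satisfying (C1)--(C4). In particular, $X_{(1)}-\sigma$ is admissible under squared error, and $X_{(1)}-\sigma\log2$ is admissible under absolute error.
\end{example}

\section{Conclusions}

Under (A) and (C1)--(C3), the natural estimator of the largest location parameter can be admissible only if some density jumps at the upper end of its support. Neither the MLR property nor condition \eqref{side} is needed, and the number of populations is arbitrary. For a common PF$_3$ density, under (C4), the estimator is admissible exactly in the reflected exponential case.

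The gains from our constructions are very small, and we do not claim that the dominating estimators are admissible. Conditions (B) and (C2) are not needed in the truncation theorem of Garg, Patra and Misra (2023), which also applies to estimators without a corner. Their theorem therefore still covers some cases that ours does not. We have not classified all log-concave densities with an upper jump; for instance, the uniform density with $k\ge3$ is not settled here.

\end{document}
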